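# Sharp Worst-Case Failure Probability of the Averaged Filter for Multiple Timescale Systems With and Without Coarse-Grain Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged filter of a slow–fast diffusion is known to approximate the optimal filter to order $\epsilon$ in every $L^p$, whether or not the observation noise is correlated with the slow signal. We determine how far this can be improved for large $p$, and find that the answer depends on the correlation. We construct a scalar system, with correlation coefficient $\alpha\in[0,1)$, whose averaged filter makes an error of order one with probability at least $\exp(-C\min\{L^4,L^2/\alpha^2\})$, where $L=\log(1/\epsilon)$ is large. We prove a matching upper bound, at a fixed time, for fully coupled systems. It assumes smooth bounded coefficients, a recurrent elliptic fast process with stretched exponential initial tails, and $|\alpha|$ bounded away from one. In this class the worst-case constant in the $L^p$ estimate is $\exp(\Theta(p^{1/3}+|\alpha|^2p))$. If the averaged diffusion matrix is uniformly elliptic, the constant is at most polynomial in $p$.

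## 1 Introduction

In this paper we determine how often the averaged filter of a multiple timescale system can be badly wrong. The signal and the observation solve

$$
\begin{aligned}
dX^\epsilon_t&=b(X^\epsilon_t,Z^\epsilon_t)dt+\sigma(X^\epsilon_t,Z^\epsilon_t)dW_t,\\
dZ^\epsilon_t&=\epsilon^{-2}f(X^\epsilon_t,Z^\epsilon_t)dt+\epsilon^{-1}g(X^\epsilon_t,Z^\epsilon_t)dV_t,\\
dY^\epsilon_t&=h(X^\epsilon_t,Z^\epsilon_t)dt+\alpha\,dW_t+\gamma\,dU_t,
\end{aligned}\tag{1.1}
$$

where $W,V,U$ are independent Brownian motions. The matrix $\alpha$ couples the observation noise to the slow, or coarse-grain, variable $X^\epsilon$. Let $\pi^{\epsilon,x}_T$ be the conditional law of $X^\epsilon_T$ given the observations. The averaged filter $\pi^0_T$ processes the same observations using a model from which $Z^\epsilon$ has been averaged out.

Beeson, Namachchivaya and Perkowski [BNP20] proved that

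$$
\big(\mathbb E_{\mathbb Q}|\pi^{\epsilon,x}_T(\varphi)-\pi^0_T(\varphi)|^p\big)^{1/p}\le C_p\,\epsilon\,|\varphi|_{4,\infty}\qquad\text{for every }p\ge1. \tag{1.2}
$$

This extended the case $\alpha=0$, due to Imkeller, Namachchivaya, Perkowski and Yeong [Imk+13]. As noted in [BNP20], the two theorems give the same rate, and their hypotheses differ by one derivative of $\sigma$. Neither quantifies $C_p$.

A user of the averaged filter sees a single observation path, and needs to know the chance that the approximation fails on it. By Eq. 1.2, an error of order one is less likely than any power of $\epsilon$. One might hope for an exponentially small probability, and expect correlation to be as harmless here as it is for the rate. We show that both expectations are false.

Convergence to a reduced filter was established in various settings in [BB86, Kus90, KLS97, Ich04], and with correlated noise in [Qia19, BNP22]. Papanicolaou and Spiliopoulos [PS14] proved a central limit theorem for the error in the log-likelihood when the whole signal is fast. Berry and Harlim [BH14] improved the accuracy of reduced linear filters by tuning their parameters. Zhang and Zhou [ZZ26] recently bounded the expected error for block observations. These results concern typical or mean errors. To our knowledge, Eq. 1.2 is the best available information on the probability of a large error, and no lower bound on that probability was known.

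Normalize the observation noise so that $\alpha\alpha^*+\gamma\gamma^*=I$, and put $L=\log(1/\epsilon)$.

**Theorem (Main Result).** *Under the assumptions of Theorem 2.1, Eq. 1.2 holds with*
$$C_p\le\exp\big(C(p^{1/3}+|\alpha|^2p)\big).$$
*There are a scalar system satisfying these assumptions and a smooth bounded $\varphi$ for which the best constant is at least $\exp(c(p^{1/3}+\alpha^2p))$ for large $p$. For this system and small $\epsilon$,*
$$-\log\mathbb Q\big(|\pi^{\epsilon,x}_1(\varphi)-\pi^0_1(\varphi)|\ge\tfrac14\big)\asymp\min\{L^4,\ L^2/\alpha^2\},$$
*uniformly over $0\le\alpha\le\alpha_0<1$.*

Thus correlation lowers the worst-case exponent from $L^4$ to $L^2$, and the change begins at $\alpha\asymp1/L$. The example satisfies all hypotheses of [BNP20], and of [Imk+13] when $\alpha=0$. We also show that, in this example, no estimator that knows only an upper bound on $\epsilon$ has an exponent of larger order.

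The exponents have a heuristic explanation. The fast variable displaces $X^\epsilon$ by about $\epsilon$. Multiplicative noise magnifies this to order one if $W$ makes an excursion of size $L$. With correlation, an excursion of $Y^\epsilon$ of size $L/\alpha$ reveals such an event, and its probability is about $e^{-L^2/\alpha^2}$. Without correlation, the excursion of $W$ is hidden and has prior weight about $e^{-L^2}$. The optimal filter believes in it only when the likelihood ratio reaches $e^{L^2}$. For a bounded sensor this takes an excursion of $Y^\epsilon$ of size $L^2$, whose probability is about $e^{-L^4}$.

The upper bound uses Pardoux's dual process [Par79] and its expansion into an averaged term, a corrector and a remainder, which we take from [Imk+13, BNP20]. The likelihood can have lognormal tails even when $\alpha=0$, so absolute moment estimates cannot give the exponent $L^4$. We instead estimate each term relative to the likelihood. For the averaged term we use Bernstein's method with Oleinik's inequality [OR73], applied to a quotient like the one in Hamilton's gradient estimate [Ham93]. Gradient bounds of a different, small-time kind for the filtering equation appear in [CLL15].

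Section 2 gives the precise statements. Section 3 recalls the dual processes, and Section 4 proves a convexity inequality for them. Section 5 contains preliminary estimates. The upper and lower bounds are proved in Section 6.

## 2 Problem Statement

We consider Eq. 1.1 under a probability measure $\mathbb Q$, with $X^\epsilon\in\mathbb R^m$, $Z^\epsilon\in\mathbb R^n$, $Y^\epsilon\in\mathbb R^d$, $Y_0^\epsilon=0$ and $\epsilon\in(0,1)$. The initial value $(X^\epsilon_0,Z^\epsilon_0)$ is independent of $(W,V,U)$, and its law $\nu$ does not depend on $\epsilon$.

We assume $\alpha\alpha^*+\gamma\gamma^*=I$. The condition $\gamma\gamma^*\succ0$ of [BNP20] then says that the operator norm $|\alpha|$ is less than one. With $a=\sigma\sigma^*$, define

$$
\begin{gathered}
\mathcal G_S=b\cdot\nabla_x+\tfrac12a:\nabla_x^2,\qquad \mathcal G_F=f\cdot\nabla_z+\tfrac12gg^*:\nabla^2_z,\qquad \mathcal G^\epsilon=\epsilon^{-2}\mathcal G_F+\mathcal G_S,\\
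M\phi=h\phi+\alpha\sigma^*\nabla_x\phi .
\end{gathered}
$$

### 2.1 The Averaged Filter

We use four assumptions.

- $(H_f)$ For some $c,\iota>0$, $\sup_x\langle f(x,z),z\rangle\le-c|z|^\iota$ for all large $|z|$.
- $(H_g)$ The matrix $gg^*$ is uniformly positive definite.
- $(H_\infty)$ The functions $b,\sigma,f,g,h$ belong to $C_b^\infty$.
- $(H_\nu)$ The law $\nu$ has all moments, and $\int\exp(|z|^{\iota'})\,d\nu<\infty$ for some $\iota'>0$.

For fixed $x$, the diffusion generated by $\mathcal G_F$ has a unique invariant law $\mu_\infty(x)$. A bar denotes integration in $z$ against this law. Put

$$\overline{\mathcal G}=\bar b\cdot\nabla+\tfrac12\bar a:\nabla^2,\qquad \overline M\phi=\bar h\phi+\alpha\bar\sigma^*\nabla\phi .$$

As in [BNP20], $\pi^0_t=\rho^0_t/\rho^0_t(1)$, where $\rho^0$ starts from the $x$-marginal of $\nu$ and is the unique solution of

$$d\rho^0_t(\phi)=\rho^0_t(\overline{\mathcal G}\phi)dt+\langle\rho^0_t(\overline M\phi),dY^\epsilon_t\rangle. \tag{2.1}$$

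### 2.2 Notation and Main Theorems

Fix $T>0$ and $\alpha_0\in(0,1)$. The letters $C,c$ denote positive constants that may depend on $T,\alpha_0,\nu$ and $b,\sigma,f,g,h$. They do not depend on $\epsilon,\alpha,\varphi$ or on the parameters $p,r,k,u,\eta$ used below. We write $\asymp$ for a two-sided bound with such constants. Set $|\varphi|_{4,\infty}=\sum_{|\beta|\le4}\sup|D^\beta\varphi|$ and

$$
\Delta^\epsilon(\varphi)=|\pi^{\epsilon,x}_T(\varphi)-\pi^0_T(\varphi)|,\qquad
\chi=\sup_{x,l}|\partial_l\bar\sigma(x)\,\alpha^*|,\qquad
\Phi_\chi(u)=\min\{u^4,u^2/\chi^2\},
$$

with $\Phi_0(u)=u^4$. Note that $\chi\le C|\alpha|$.

**Theorem 2.1.** *Assume $(H_f)$, $(H_g)$, $(H_\infty)$, $(H_\nu)$ and $|\alpha|\le\alpha_0$. Let $\varphi\in C^4_b$ with $|\varphi|_{4,\infty}\le1$. For all $\epsilon\in(0,1)$, $u\ge0$ and $p\ge1$,*

$$\mathbb Q\big(\Delta^\epsilon(\varphi)>\epsilon e^u\big)\le Ce^{-c\Phi_\chi(u)},\tag{2.2}$$

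$$\|\Delta^\epsilon(\varphi)\|_{L^p(\mathbb Q)}\le\epsilon\exp\big(C(p^{1/3}+\chi^2p)\big).\tag{2.3}$$

*If in addition $\bar a$ is uniformly positive definite, then $\|\Delta^\epsilon(\varphi)\|_{L^p(\mathbb Q)}\le C p^C\epsilon$.*

The proof is completed in Section 6.2.

For the lower bound, all processes are scalar and $T=1$. For $j=1,2,3$, fix a smooth even function $\phi_j:\mathbb R\to[0,1]$ that equals $1$ on $[-j,j]$ and vanishes outside $(-j-1,j+1)$. Take $X_0^\epsilon=Z_0^\epsilon=0$, $\alpha\in[0,1)$, $\gamma=\sqrt{1-\alpha^2}$ and

$$
\begin{gathered}
f=-\tanh z,\qquad g=1,\qquad \sigma=x\phi_2(x),\qquad h=1-\phi_3(x),\\
b=\phi_1(x)\tanh z+36\,(1-\phi_1(x))\operatorname{sgn}x .
\end{gathered}\tag{2.4}
$$

The four assumptions hold, and $\chi=\alpha\sup|\sigma'|\asymp\alpha$.

**Theorem 2.2.** *For the system in Eq. 2.4, $\pi^0_1=\delta_0$ almost surely. There are $C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $\alpha\in[0,1)$,*

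$$\mathbb Q\Big(\pi^{\epsilon,x}_1(\{|x|\ge3\})\ge1-\epsilon^{1/4}\Big)\ge e^{-C\Phi_\alpha(L)}.$$

**Corollary 2.3.** *Consider Eq. 2.4 with $\varphi=1-\phi_1$. The following hold uniformly in $\alpha\in[0,\alpha_0]$, for small $\epsilon$ and large $p$.*

(i) $-\log\mathbb Q(\Delta^\epsilon(\varphi)\ge1/4)\asymp\Phi_\alpha(L)$.

(ii) $\log\sup_{\epsilon\in(0,1)}\epsilon^{-1}\|\Delta^\epsilon(\varphi)\|_{L^p(\mathbb Q)}\asymp p^{1/3}+\alpha^2p$.

(iii) *With the infimum taken over all Borel maps $\hat\pi:C[0,1]\to\mathbb R$,*
$$-\log\ \inf_{\hat\pi}\ \sup_{\epsilon'\le\epsilon}\ \mathbb Q\big(|\hat\pi(Y^{\epsilon'})-\pi_1^{\epsilon',x}(\varphi)|\ge1/4\big)\asymp\Phi_\alpha(L).$$

Both statements are proved in Section 6.3.

*Remark.* Conditions $(H_\infty)$ and $(H_\nu)$ are stronger than their counterparts in [BNP20], where finitely many derivatives and polynomial moments suffice. Sharpness is meant up to constants in the exponent. The example attains Eq. 2.2 for $u$ of order $L$. We make no sharpness claim for fixed $u$ as $\epsilon\to0$.

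*Remark.* Only the $x$-dependence of the averaged correlation $\bar\sigma\alpha^*$ enters $\chi$. In particular, a correlated system with $\bar\sigma=0$, a possibility pointed out in [BNP20], obeys the same tail bound as an uncorrelated one. The last assertion of Theorem 2.1 shows that the degeneracy of $\sigma$ in the example cannot be removed.

### 2.3 Change of Probability Measure

From now on we write $Y=Y^\epsilon$, and $\mathcal Y_{t,T}$ for the completed $\sigma$-algebra generated by its increments on $[t,T]$. Define $\mathbb P$ by $d\mathbb Q/d\mathbb P=\widetilde D_{0,T}$, where

$$\widetilde D_{t,T}=\exp\Big(\int_t^T\langle h(X^\epsilon_s,Z^\epsilon_s),dY_s\rangle-\frac12\int_t^T|h(X^\epsilon_s,Z^\epsilon_s)|^2ds\Big).$$

Under $\mathbb P$ the process $Y$ is a Brownian motion. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to $\mathbb P$.

Let $\rho^\epsilon_T(\varphi)=\mathbb E[\varphi(X^\epsilon_T)\widetilde D_{0,T}\mid\mathcal Y_{0,T}]$. Then $\pi^{\epsilon,x}_T(\varphi)=\rho^\epsilon_T(\varphi)/\rho^\epsilon_T(1)$, and $\rho^\epsilon_T(1)$ is the density of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal Y_{0,T}$.

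## 3 Dual Processes

Until the end of Section 6.2, the assumptions of Theorem 2.1 are in force and $\varphi\in C^\infty_b$ satisfies $|\varphi|_{4,\infty}\le1$.

Call a random field $H_t(y)$ *regular* if it is $\mathcal Y_{t,T}$-measurable at time $t$, all its spatial derivatives are jointly continuous, and $\mathbb E\sup_t|D^\beta H_t(y)|^p$ grows at most polynomially in $y$ for every $\beta$ and $p$. This property is qualitative, and the bounds may depend on all parameters.

We use the following existence result; see [Roz90], [Imk+13, Proposition 4.1] and [BNP20, Section 4]. A linear, possibly degenerate, parabolic backward SPDE with $C^\infty_b$ coefficients and terminal value, and with regular free terms, has a unique regular solution. Parabolicity holds for the equations below because $|\alpha|\le1$ and $\bar\sigma\bar\sigma^*\preceq\bar a$.

### 3.1 Evolution Equations

We treat the terminal values $\varphi$ and $1$ together. Let $v^\epsilon_t(x,z)$ and $v^0_t(x)$ be the $\mathbb R^2$-valued regular solutions of

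$$
\begin{aligned}
-dv^\epsilon_t&=\mathcal G^\epsilon v^\epsilon_t\,dt+\langle Mv^\epsilon_t,d\overleftarrow Y_t\rangle,\\
-dv^0_t&=\overline{\mathcal G}v^0_t\,dt+\langle\overline Mv^0_t,d\overleftarrow Y_t\rangle,\qquad v^\epsilon_T=v^0_T=(\varphi,1).
\end{aligned}\tag{3.1}
$$

The operators act componentwise, and the integrals are backward Itô integrals. We denote the second components by $S^\epsilon$ and $S^0$.

We recall two facts from [Par79] and [BNP20, Section 3]. First,

$$\nu(v^\epsilon_0)=(\rho^\epsilon_T(\varphi),\rho^\epsilon_T(1)),\qquad \nu(v^0_0)=(\rho^0_T(\varphi),\rho^0_T(1)).\tag{3.2}$$

Second, $v^\epsilon_t(x,z)$ is the conditional expectation of $(\varphi(X_T^\epsilon),1)\widetilde D_{t,T}$ given $\mathcal Y_{t,T}$, for the signal started from $(x,z)$ at time $t$. The field $v^0$ has the same representation with the averaged signal and the sensor $\bar h$.

Since $h$ is bounded, Jensen's inequality gives, for $S\in\{S^\epsilon,S^0\}$,

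$$\sup_{t,y}\mathbb E\,S_t(y)^r\le e^{Cr^2},\qquad \mathbb E\,\rho_T^\epsilon(1)^r\le e^{Cr^2}\qquad(r\in\mathbb R,\ |r|\ge1).\tag{3.3}$$

The representation also gives $|v^0|^2\le2(S^0)^2$.

By Eqs. 3.1 and 3.3, the increments of $1/S$ are locally $O(|t-t'|^{1/2}+|y-y'|)$ in every $L^p$. Kolmogorov's criterion then shows that $S$ is almost surely positive everywhere, and that suprema of $1/S$ over compact sets have all moments.

### 3.2 Expansion with a Damped Corrector

For a parameter $\lambda\ge1$, write $v^\epsilon=v^0+\psi+R$, where $\psi_T=0$ and

$$-d\psi_t=\big[(\epsilon^{-2}\mathcal G_F-\lambda)\psi_t+(\mathcal G_S-\overline{\mathcal G})v^0_t\big]dt+\langle(M-\overline M)v^0_t,d\overleftarrow Y_t\rangle. \tag{3.4}$$

Subtracting the equations gives $R_T=0$ and

$$-dR_t=\big[\mathcal G^\epsilon R_t+(\mathcal G_S+\lambda)\psi_t\big]dt+\langle MR_t+M\psi_t,d\overleftarrow Y_t\rangle.\tag{3.5}$$

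Both fields are regular. The expansion of [BNP20] corresponds to $\lambda=0$. Damping shortens the memory of $\psi$, which will let us compare $\psi_t$ with $S^0_t$.

## 4 A Convexity Inequality for Stochastic PDEs

Let $(\mathcal L,\mathcal M,S)$ be either $(\mathcal G^\epsilon,M,S^\epsilon)$ or $(\overline{\mathcal G},\overline M,S^0)$. Let $A$ be the diffusion matrix of $\mathcal L$, and let $\partial^A_l$ be the derivative along the $l$-th column of $A^{1/2}$.

Let $(\nu_t)_{t_0\le t\le T}$ be the marginals of an $\mathcal L$-diffusion whose initial law has all moments. For a random field $H$, put

$$\mathbf E_t[H]=\int\mathbb E\,H_t(y)\,\nu_t(dy).$$

We write $\Psi''[\,\cdot\,]$ for the quadratic form of the Hessian of $\Psi$.

**Lemma 4.1.** *Let $\mathbf u,F,G_i$ be regular $\mathbb R^j$-valued fields with*
$$-d\mathbf u=(\mathcal L\mathbf u+F)dt+\sum_i(\mathcal M_i\mathbf u+G_i)\,d\overleftarrow Y^i .$$
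*Let $\Psi\ge0$ be convex, $C^2$ and positively homogeneous of degree $r\ge2$ on $\mathbb R^j\times(0,\infty)$. Suppose that $\Psi(\mathbf u,S)$ and its first two derivatives are bounded by a polynomial in $|\mathbf u|,S,1/S$. Evaluate $\Psi$ at $w=(\mathbf u,S)$ and set $\mathcal D=\sum_l\Psi''[\partial_l^Aw]\ge0$. Then*

$$\mathbf E_t[\Psi]\le\mathbf E_T[\Psi]+\int_t^T\mathbf E_s\Big[|\nabla_{\mathbf u}\Psi||F|+C|\nabla^2_{\mathbf u}\Psi||G|^2+Cr^2\Psi-c\mathcal D\Big]ds,$$

*where $C,c$ depend only on $\alpha_0$ and $\sup|h|$.*

*Proof.* Write $\mathcal M_i=\mathcal K_i+\mathfrak h_i$, where $\mathcal K_i$ is the first-order part and $\mathfrak h$ is $h$ or $\bar h$. For scalar $\phi$ we have $\sum_i(\mathcal K_i\phi)^2\le\alpha_0^2\langle A\nabla\phi,\nabla\phi\rangle$. Diagonalizing $\Psi''$ gives
$$\sum_i\Psi''[\mathcal K_iw]\le\alpha_0^2\mathcal D.$$

Let $\mathsf m(t,y)=\mathbb E\Psi(w_t(y))$. By regularity and Section 3.1, this function is $C^{1,2}$, and it and its derivatives grow at most polynomially. The backward Itô formula at fixed $y$ and the chain rule in $y$ give

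$$-\partial_t\mathsf m-\mathcal L\mathsf m=\mathbb E\Big[\nabla_{\mathbf u}\Psi\cdot F+\frac12\sum_i\Psi''\big[\mathcal K_iw+\mathfrak h_iw+(G_i,0)\big]-\frac12\mathcal D\Big].$$

By Young's inequality for the nonnegative form $\Psi''$, the sum is at most

$$\frac{1+\alpha_0^2}{2}\mathcal D+C\Psi''[w]+C|\nabla_{\mathbf u}^2\Psi||G|^2 .$$

Homogeneity gives $\Psi''[w]=r(r-1)\Psi$. Dynkin's formula for $\mathsf m$ along the $\mathcal L$-diffusion finishes the proof. ∎

The likelihood noise $\mathfrak hw$ costs only $r^2$ in this inequality, however steep $\Psi$ is as a function of $\mathbf u/S$. We use this twice in Section 6.1.

## 5 Preliminary Estimates

### 5.1 Estimates on the Fast Process

**Lemma 5.1.** *For $p\ge2$, $\sup_{t,\epsilon}\|Z^\epsilon_t\|_{L^p(\mathbb Q)}\le Cp^C$.*

*Proof.* Let $\zeta=1+|z|^2$ and $H(r,z)=\zeta^{2p}(\zeta+r)^{-p}$ for $r\ge0$. Differentiation gives

$$pH/\zeta\le\partial_\zeta H\le2pH/\zeta,\qquad\partial_\zeta^2H\le4p^2H/\zeta^2,\qquad-\partial_rH\le pH/\zeta .$$

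Also $\mathcal G_F\zeta\le C-c|z|^\iota$ and $|g^*\nabla\zeta|^2\le C\zeta$. Hence

$$(\mathcal G_F-\partial_r)H\le\frac{pH}{\zeta}\,(Cp-c|z|^\iota)\le(Cp)^{Cp}(1+r)^{-2},$$

because the middle expression is positive only when $|z|^\iota\le Cp/c$.

Apply Itô's formula to $H((t-s)/\epsilon^2,Z^\epsilon_s)$ on $[0,t]$. Since $H\le\zeta^p$, with equality at $r=0$,
$$\mathbb E_{\mathbb Q}\zeta(Z^\epsilon_t)^p\le\nu(\zeta^p)+(Cp)^{Cp}.$$
By $(H_\nu)$, the first term on the right is also at most $(Cp)^{Cp}$. ∎

### 5.2 Estimates with the Fast Semigroup

Let $T^F_t\theta(x,z)$ be the expectation of $\theta(x,\cdot)$ at time $t$ under the $\mathcal G_F$-diffusion with parameter $x$ and initial point $z$. The next lemma is quoted from [Imk+13, Proposition 5.2] and [BNP20, Section 5.2], and rests on [PV03].

**Lemma 5.2.** *If $\theta\in C_b^\infty$, then $\bar\theta\in C^\infty_b$. If moreover $\bar\theta=0$, then for each multiindex $\beta$ there are $C,q$ such that, for all $x,z$,*
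$$\int_0^\infty\big(|D^\beta_xT^F_t\theta(x,z)|+|D^\beta_xT^F_t\theta(x,z)|^2\big)dt\le C(1+|z|)^q .$$

## 6 Main Analysis

### 6.1 Relative Estimates for the Dual Processes

The exponents in Theorem 2.1 come from the field

$$\Gamma_t(x)=\frac1{S^0_t(x)}\sum_{|\beta|\le4}|D^\beta v^0_t(x)|\ \ge1.$$

**Lemma 6.1.** *For $p\ge2$,*
$$\sup_{t,x}\|\Gamma_t(x)\|_p\le\exp\big(C(p^{1/3}+\chi^2p)\big).$$
*If $\bar a$ is uniformly positive definite, the right side can be replaced by $Cp^4$.*

*Proof.* Let $p\ge4$, $2\le r\le p$ and $0<\eta\le1$. We apply Lemma 4.1 to the averaged equation, with $\nu_{t_0}=\delta_x$ and

$$\mathbf u=(\eta^{|\beta|}D^\beta v^0)_{|\beta|\le4},\qquad\Psi(\mathbf u,S)=|\mathbf u|^pS^{r-p}.$$

Note that $|\mathbf u|\ge S^0>0$. Put $J=|\mathbf u|^{-1}(\sum_l|\partial^A_l\mathbf u|^2)^{1/2}$, where $A=\bar a$.

*The free terms.* Differentiating Eq. 3.1, we find that the components of $F$ and $G$ are $\eta^{|\beta|}[D^\beta,\overline{\mathcal G}]v^0$ and $\eta^{|\beta|}[D^\beta,\overline M]v^0$.

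The second commutator has order at most $|\beta|$. Its coefficients of that order are multiples of first derivatives of $\bar\sigma\alpha^*$. Each term of lower order gains a factor $\eta$. Thus
$$|G|\le C(\chi+\eta)|\mathbf u|.$$

In the first commutator, the only terms of order above $|\beta|$ are multiples of $\partial_l\bar a:\Xi$, with $\Xi$ the Hessian of a component of $D^{\beta-e_l}v^0$. Oleinik's inequality states that, for symmetric $\Xi$,
$$(\partial_l\bar a:\Xi)^2\le C\operatorname{tr}(\Xi\bar a\Xi).$$
To verify it, diagonalize $\Xi$ and apply the bound $|\partial_l\phi|^2\le2\phi\sup|\partial_l^2\phi|$ to the nonnegative functions $\phi=\langle\bar ae,e\rangle$, where $e$ runs over the eigenvectors.

The columns of $\Xi$ are gradients of derivatives of order $|\beta|$. It follows that
$$|F|\le C(1+J)|\mathbf u|.$$

*The Hessian.* We have $|\nabla_{\mathbf u}\Psi|=p\Psi/|\mathbf u|$ and $|\nabla^2_{\mathbf u}\Psi|\le p^2\Psi/|\mathbf u|^2$. For a direction $(\dot{\mathbf u},\dot S)$, write $\dot{\mathbf u}=\xi_1\mathbf u+|\mathbf u|\mathbf n$ with $\mathbf n\perp\mathbf u$, and $\dot S=\xi_2S$. Set $\xi_3=p\xi_1-(p-r)\xi_2$. Differentiating $\log\Psi$ twice gives

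$$
\begin{aligned}
\frac{\Psi''[(\dot{\mathbf u},\dot S)]}{\Psi}&=\xi_3^2+p(|\mathbf n|^2-\xi_1^2)+(p-r)\xi_2^2\\
&=\frac{r-1}r\xi_3^2+\frac{p(p-r)}r(\xi_1-\xi_2)^2+p|\mathbf n|^2 .
\end{aligned}
$$

Since $r\xi_1=\xi_3-(p-r)(\xi_1-\xi_2)$, the last line is at least $\frac r2(\xi_1^2+|\mathbf n|^2)$. Hence $\Psi$ is convex and $\mathcal D\ge\frac r2J^2\Psi$.

By Young's inequality, the integrand in Lemma 4.1 is therefore at most

$$\Big[C\Big(\frac{p^2}r+r^2+p^2\eta^2+p^2\chi^2\Big)-crJ^2\Big]\Psi.\tag{6.1}$$

*The general case.* Choose $r=p^{2/3}$ and $\eta=p^{-1/3}$. At time $T$ we have $\Psi\le C^p$. Grönwall's lemma gives $\mathbb E\Psi\le\exp(C(p^{4/3}+\chi^2p^2))$ at every $(t_0,x)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\Gamma^{p/2}\le(C\eta^{-4})^{p/2}\,(\mathbb E\Psi)^{1/2}\,\big(\mathbb E(S^0)^{-r}\big)^{1/2}.\tag{6.2}$$

The first assertion now follows from Eq. 3.3.

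*The elliptic case.* Choose $r=2$. Each component of $\mathbf u$ with $|\beta|\ge1$ is $\eta$ times a first derivative of another component. Hence
$$J^2|\mathbf u|^2\ge c\eta^{-2}\big(|\mathbf u|^2-2(S^0)^2\big).$$

Take $\eta=c'/p$ with $c'$ small. Then Eq. 6.1 is nonpositive on $\{|\mathbf u|\ge2S^0\}$. On the complement it is at most $Cp^22^p(S^0)^2$. Thus $\mathbb E\Psi\le C^p$, and Eq. 6.2 gives the second assertion. ∎

Now fix a real number $k\ge2$. Define

$$\ell=\exp\big(C(k^{1/4}+\chi k^{1/2})\big),\qquad\text{or }\ \ell=Ck^4\ \text{ in the elliptic case}.\tag{6.3}$$

Apply Markov's inequality with $p=\max\{2,\min\{k^{3/4},k^{1/2}/\chi\}\}$, or with $p=k$ in the elliptic case. If the constant in Eq. 6.3 is large enough, we obtain

$$\sup_{t,x}\mathbb P(\Gamma_t(x)>\ell)\le e^{-k},\qquad 1\le\ell\le e^{C\sqrt k}.\tag{6.4}$$

The second bound allows fixed powers of $k\ell$ to be absorbed into factors $e^{-ck}$.

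With a small constant $c_1\le1$ to be chosen in the next proof, set

$$\delta=\frac{c_1}{k\ell^2},\qquad\lambda=\frac k\delta,\qquad\Theta=\sum_{|\beta|\le2}|D_x^\beta\psi| .$$

**Lemma 6.2.** *There is a constant $q$ such that, with $\epsilon_z=\epsilon(1+|z|)^q$, for all $t,x,z$,*

$$\|\Theta_t(x,z)\|_2\le C\epsilon_z,\qquad\big\|\big(\Theta_t(x,z)-C\epsilon_z\sqrt k\,\ell\,S^0_t(x)\big)_+\big\|_2\le C\epsilon_ze^{-k/8}.$$

*Proof.* The field $e^{-\lambda t}\psi_t$ solves the undamped version of Eq. 3.4 with $v^0_t$ replaced by $e^{-\lambda t}v^0_t$. Duhamel's formula, as derived in [BNP20, Section 6.1], gives

$$
\begin{aligned}
\psi_t={}&\int_t^Te^{-\lambda(s-t)}\,T^F_{(s-t)/\epsilon^2}(\mathcal G_S-\overline{\mathcal G})v^0_s\,ds\\
&+\int_t^Te^{-\lambda(s-t)}\big\langle T^F_{(s-t)/\epsilon^2}(M-\overline M)v^0_s,d\overleftarrow Y_s\big\rangle .
\end{aligned}
$$

The coefficients of $\mathcal G_S-\overline{\mathcal G}$ and $M-\overline M$ are centered. Fix $(t,x,z)$ and differentiate at most twice in $x$. Each component of the result is a finite sum of terms

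$$I=\int_t^Te^{-\lambda(s-t)}K(s-t)H_s\,d\Lambda_s .$$

Here $d\Lambda_s$ is $ds$ or $d\overleftarrow Y^i_s$, and $H_s$ is a component of $D^\beta v^0_s(x)$ with $|\beta|\le4$. The kernel $K$ is deterministic. By Lemma 5.2 and a change of time scale,
$$\|K\|_{L^1}+\|K\|_{L^2}\le C\epsilon_z.$$

For any backward adapted $H'$ and $p\in\{2,4\}$, the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Big\|\int_t^TK(s-t)H'_s\,d\Lambda_s\Big\|_p\le C\epsilon_z\sup_s\|H'_s\|_p.\tag{6.5}$$

Since $|H_s|\le\Gamma_sS^0_s$, we have $\sup_s\|H_s\|_4\le C$. This proves the first assertion.

Let $t'=\min\{t+\delta,T\}$ and
$$\Omega_1=\Big\{\sup_{t\le s\le t'}|\log S^0_s-\log S^0_{t'}|\le1\Big\}.$$
We claim that $\mathbb P(\Omega_1^c)\le Ce^{-k/2}$. By Eq. 3.1, $\log S^0_s(x)$ is a backward Itô process with drift bounded by $C\Gamma_s^2$ and noise coefficient bounded by $C\Gamma_s$. Split both coefficients according to whether $\Gamma_s\le\ell$.

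The parts on $\{\Gamma_s\le\ell\}$ have total drift and quadratic variation at most $C\ell^2\delta=Cc_1/k$. For small $c_1$, the exponential martingale inequality shows that their contribution to the supremum exceeds $1/2$ with probability at most $2e^{-k}$.

By Doob's inequality and Eq. 6.4, the contribution of the other parts has $L^2$ norm at most
$$C\sup_s\|\Gamma_s^2\mathbf 1_{\Gamma_s>\ell}\|_2\le Ce^{-k/4}.$$
Chebyshev's inequality proves the claim.

For $s\in[t,t']$, let $E_s=\{|H_s|\le e\ell S^0_{t'}\}\in\mathcal Y_{s,T}$. This event contains $\Omega_1\cap\{\Gamma_s\le\ell\}$, so $\mathbb P(E_s^c)\le Ce^{-k/2}$.

Write $I=I_1+I_2+I_3$, where $I_1$ is the integral over $[t',T]$, and $I_2,I_3$ are the integrals over $[t,t']$ with the factors $\mathbf 1_{E_s^c}$ and $\mathbf 1_{E_s}$. Since $\lambda\delta=k$, Eq. 6.5 gives

$$\|I_1\|_2\le C\epsilon_ze^{-k},\qquad\|I_2\|_2\le C\epsilon_ze^{-k/8},\qquad\|I_3\|_4\le C\epsilon_z .$$

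The variable $S^0_{t'}$ is $\mathcal Y_{t',T}$-measurable. Hence $I_3/S^0_{t'}$ is an integral whose integrand is bounded by $e\ell|K|$. The exponential martingale inequality, or a direct bound if $d\Lambda=ds$, gives $|I_3|\le C\epsilon_z\sqrt k\,\ell S^0_{t'}$ outside an event of probability $2e^{-k}$.

On $\Omega_1$ we have $S^0_{t'}\le eS^0_t$. By Hölder's inequality, the restriction of $I_3$ to the two exceptional events has $L^2$ norm at most $C\epsilon_ze^{-k/8}$. Summing over the terms $I$ completes the proof. ∎

In the rest of the upper bound, $\mathbf E_t$ is formed with the law $\nu_t$ of $(X^\epsilon_t,Z^\epsilon_t)$ under $\mathbb Q$.

**Lemma 6.3.** *There is a constant $C_1>0$ with the following property. If $\tau=\epsilon(k\ell)^{C_1}$ and $\hat\tau=k^2\tau\le1$, then*

$$\mathbf E_0\big[(|v^\epsilon-v^0|-3\hat\tau S^\epsilon)_+\big]\le C\epsilon e^{-k/20}.$$

*Proof.* The free terms of Eq. 3.5 are $F=(\mathcal G_S+\lambda)\psi$ and $G=M\psi$. Put
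$$\Sigma=|\psi|+|F|+|G|\le C\lambda\Theta,\qquad \xi=\epsilon^{-1}(\Sigma-\tau S^0)_+.$$

Lemma 5.1 gives $\nu_t(|z|>k^C)\le e^{-k}$. Use the second bound of Lemma 6.2 where $|z|\le k^C$, and the first bound elsewhere. For $C_1$ large enough,

$$\sup_t\mathbf E_t[\xi^2]\le C\lambda^2e^{-k/4}\le Ce^{-k/8}.\tag{6.6}$$

The expansion of $v^\epsilon$ implies $S^0\le S^\epsilon+|R|+\Sigma$. Insert this in $\Sigma\le\tau S^0+\epsilon\xi$. Since $\tau\le1/4$, we get

$$\Sigma\le2\tau(S^\epsilon+|R|)+2\epsilon\xi.\tag{6.7}$$

We apply Lemma 4.1 with $\mathbf u=R$ and

$$N=\big(|R|^k+(\hat\tau S^\epsilon)^k\big)^{1/k},\qquad\Psi=(N-\hat\tau S^\epsilon)^2 .$$

The function $\Psi$ is the square of a nonnegative convex function, so it is convex. It is $C^2$ and homogeneous of degree two.

Let $\vartheta=|R|/N$. Then $\sqrt\Psi=N(1-(1-\vartheta^k)^{1/k})$, and so
$$N\vartheta^k/k\le\sqrt\Psi\le N\vartheta^k.$$
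Also $|\nabla_RN|=\vartheta^{k-1}$ and $|\nabla_R^2N|\le(k-1)\vartheta^{k-2}/N$. Therefore
$$|\nabla_R\Psi|\le2N\vartheta^{2k-1},\qquad|\nabla^2_R\Psi|\le2k\vartheta^{2k-2}.$$

By Eq. 6.7, $\Sigma\le4N/k^2+2\epsilon\xi$. Young's inequality now gives

$$|\nabla_R\Psi|\Sigma+|\nabla_R^2\Psi|\Sigma^2\le C\big(k^{-2}N^2\vartheta^{2k-2}+k^2\epsilon^2\xi^2\big).$$

If $\vartheta\ge1/2$, the first term in parentheses is at most $4\Psi$. If $\vartheta<1/2$, then $N\le2\hat\tau S^\epsilon$, and that term is at most $C4^{-k}(\hat\tau S^\epsilon)^2$.

Since $\Psi=0$ at time $T$, Lemma 4.1, Grönwall's lemma and Eqs. 3.3 and 6.6 yield

$$\mathbf E_0[\Psi]\le C\big(4^{-k}\hat\tau^2+k^2\epsilon^2e^{-k/8}\big)\le C\epsilon^2e^{-k/10}.$$

Finally, $|R|\le N=\hat\tau S^\epsilon+\sqrt\Psi$. Together with Eq. 6.7, this gives
$$|v^\epsilon-v^0|\le\Sigma+|R|\le3\hat\tau S^\epsilon+2\sqrt\Psi+2\epsilon\xi .$$
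The lemma follows from the Cauchy–Schwarz inequality. ∎

### 6.2 Upper Bound on the Filter Error

*Proof of Theorem 2.1.* Mollification does not increase $|\varphi|_{4,\infty}$ and converges uniformly. By Fatou's lemma we may therefore assume $\varphi\in C_b^\infty$.

Suppose first that $\hat\tau\le1$. By Eq. 3.2 and $|\pi^0_T(\varphi)|\le1$,

$$\Delta^\epsilon(\varphi)\le\frac{2\nu(|v^\epsilon_0-v^0_0|)}{\rho^\epsilon_T(1)}\le6\hat\tau+\frac{2\nu\big((|v^\epsilon_0-v_0^0|-3\hat\tau S^\epsilon_0)_+\big)}{\rho^\epsilon_T(1)} .$$

The denominator is the density of $\mathbb Q$ on $\mathcal Y_{0,T}$. By Lemma 6.3, the last term has $\mathbb Q$-expectation at most $C\epsilon e^{-k/20}$. Since $\hat\tau\ge\epsilon$, Markov's inequality gives

$$\mathbb Q\big(\Delta^\epsilon(\varphi)>7\epsilon k^2(k\ell)^{C_1}\big)\le Ce^{-k/20}.\tag{6.8}$$

If $\hat\tau>1$, this holds trivially because $\Delta^\epsilon(\varphi)\le2$. Thus Eq. 6.8 is valid for all $k\ge2$ and all $\epsilon$.

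By Eq. 6.3, the threshold in Eq. 6.8 is at most $\epsilon\exp(C(k^{1/4}+\chi k^{1/2}))$. Taking $k=c\Phi_\chi(u)$ with small $c$ proves Eq. 2.2. If this value of $k$ is below $2$, it suffices to enlarge the prefactor. Integrating the tail bound, we get

$$\mathbb E_{\mathbb Q}\big(\Delta^\epsilon(\varphi)/\epsilon\big)^p\le1+Cp\int_0^\infty e^{pu}\big(e^{-cu^4}+e^{-cu^2/\chi^2}\big)du\le e^{C(p^{4/3}+\chi^2p^2)},$$

where the second exponential in the integral is omitted if $\chi=0$. This is Eq. 2.3.

In the elliptic case, Eq. 6.8 reads $\mathbb Q(\Delta^\epsilon(\varphi)>C\epsilon k^C)\le Ce^{-k/20}$. Integration gives the last assertion. ∎

### 6.3 Lower Bound on the Filter Error

We now work with Eq. 2.4 and write $(X,Z)$ for the signal. Set $W'=\gamma W-\alpha U$. Under $\mathbb P$, the processes $Y,W',V$ are independent Brownian motions. Since $\sigma h\equiv0$,

$$dX_t=b(X_t,Z_t)dt+\sigma(X_t)(\alpha\,dY_t+\gamma\,dW'_t).$$

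For large $L$, choose

$$(\kappa_Y,\kappa_W)=\begin{cases}(6L/\alpha,\ 0)&\text{if }\alpha\ge1/L,\\(400L^2,\ 7L)&\text{if }\alpha<1/L,\end{cases}\qquad\kappa=\alpha\kappa_Y+\gamma\kappa_W .$$

In both cases,

$$6L\le\kappa\le407L,\qquad\kappa_Y^2\le C\Phi_\alpha(L),\qquad\frac{\kappa_Y}{16}-\frac{\kappa_W^2}2-7\ge\frac L4.\tag{6.9}$$

Define $\mathbb P'$ by
$$\frac{d\mathbb P'}{d\mathbb P}=\exp\Big(\kappa_YY_1+\kappa_WW'_1-\tfrac12\kappa_Y^2-\tfrac12\kappa_W^2\Big).$$
Under $\mathbb P'$, the processes $\widehat Y_t=Y_t-\kappa_Yt$, $W'_t-\kappa_Wt$ and $V$ are independent Brownian motions. Hence

$$dX_t=(b+\kappa\sigma)\,dt+\sigma\,d\widetilde W_t$$

for a $\mathbb P'$-Brownian motion $\widetilde W$ independent of $V$.

**Lemma 6.4.** *For small $\epsilon$, uniformly in $\alpha$, $\ \mathbb E_{\mathbb P'}\int_0^1h(X_t)\,dt\ge1/8$.*

*Proof.* All statements in this proof refer to $\mathbb P'$. Let $t_*$ be the first time at which $|X|=1$. Until then, $X$ agrees with the solution of the linear equation
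$$dX'=(\tanh Z+\kappa X')dt+X'd\widetilde W,\qquad X'_0=0.$$

Put $\mathcal E_t=\exp((\kappa-\frac12)t+\widetilde W_t)$. Since $\tanh Z\,dt=\epsilon\,dV-\epsilon^2dZ$,

$$X'_{1/2}=\mathcal E_{1/2}\Big(\epsilon\int_0^{1/2}\mathcal E_s^{-1}dV_s-\epsilon^2\int_0^{1/2}\mathcal E_s^{-1}dZ_s\Big).$$

Given $\widetilde W$, the first integral is centered Gaussian with variance at least
$$\int_0^{1/\kappa}\mathcal E_s^{-2}ds\ge\kappa^{-1}\exp\big(-2-2\sup_{[0,1]}|\widetilde W|\big).$$

Integration by parts shows that the second integral equals
$$\mathcal E^{-1}_{1/2}Z_{1/2}+\int_0^{1/2}Z_s\mathcal E_s^{-1}\big((\kappa-1)ds+d\widetilde W_s\big).$$
The processes $Z$ and $\mathcal E$ are independent, and $\mathbb E_{\mathbb P'}\mathcal E_s^{-2}\le1$. Also $Z$ has the same law as under $\mathbb Q$, so its second moments are bounded by Lemma 5.1. The second integral therefore has $L^2$ norm at most $C\kappa$.

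Finally, $\mathcal E_{1/2}\ge\epsilon^{-3}\exp(\widetilde W_{1/2}-\frac14)$ and $\kappa\le407L$. Hence $|X'_{1/2}|\to\infty$ in probability. Consequently $\mathbb P'(t_*\le1/2)\to1$, uniformly in $\alpha$.

Suppose that $t_*\le1/2$ and $X_{t_*}=1$; the case $X_{t_*}=-1$ is symmetric. Once $\kappa\ge74$, we have $b+\kappa\sigma\ge36$ for all $x\ge1/2$.

Let $\mathsf M_s=\int_{t_*}^{t_*+s}\sigma\,d\widetilde W$. Since $|\sigma|\le3$, the process $\exp(-4\mathsf M_s-72s)$ is a supermartingale. With conditional probability at least $1-e^{-2}$, we therefore have $\mathsf M_s>-\frac12-18s$ for all $s\le1-t_*$.

On this event $X$ cannot return to $1/2$, and $X_{t_*+s}>\frac12+18s$. In particular $h(X_t)=1$ on $[3/4,1]$. Since $h\ge0$ and $1-e^{-2}>1/2$, the lemma follows. ∎

*Proof of Theorem 2.2.* The invariant density of $Z$ is $\frac12\operatorname{sech}^2z$, which is even. Thus $\bar b(0)=\sigma(0)=h(0)=0$, and $\rho^0_t\equiv\delta_0$ solves Eq. 2.1.

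On $\{|x|\ge3\}$ the noise vanishes and the drift points outward, so this set is absorbing. If $|X_1|<3$, then $h(X_t)=0$ throughout $[0,1]$, and $\widetilde D_{0,1}=1$. Consequently

$$\pi_1^{\epsilon,x}(\{|x|<3\})\le1/\rho^\epsilon_1(1).$$

It remains to bound from below the probability of $\mathcal A=\{\rho^\epsilon_1(1)\ge\epsilon^{-1/4}\}$.

Write $\mathcal Y=\mathcal Y_{0,1}$. By Bayes' formula,
$$\rho_1^\epsilon(1)=\mathbb E_{\mathbb P'}\big[\widetilde D_{0,1}\exp(-\kappa_WW'_1+\kappa_W^2/2)\mid\mathcal Y\big].$$
Jensen's inequality gives

$$\log\rho_1^\epsilon(1)\ge\kappa_YO_1+O_2-\tfrac12-\tfrac12\kappa_W^2,$$

where

$$O_1=\mathbb E_{\mathbb P'}\Big[\int_0^1h(X_t)dt\,\Big|\,\mathcal Y\Big],\qquad O_2=\mathbb E_{\mathbb P'}\Big[\int_0^1h(X_t)d\widehat Y_t\,\Big|\,\mathcal Y\Big].$$

Since $0\le O_1\le1$, Lemma 6.4 implies $\mathbb P'(O_1\ge1/16)\ge1/16$. Since $\mathbb E_{\mathbb P'}O_2^2\le1$, we have $\mathbb P'(O_2\le-6)\le1/36$. By Eq. 6.9,
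$$\mathbb P'(\mathcal A)\ge\tfrac1{16}-\tfrac1{36}>\tfrac1{30}.$$

On $\mathcal Y$, the density of $\mathbb P'$ with respect to $\mathbb P$ is $\exp(\kappa_YY_1-\kappa_Y^2/2)$. Also $\rho^\epsilon_1(1)\ge1$ on $\mathcal A$. The Cauchy–Schwarz inequality now yields

$$\mathbb Q(\mathcal A)\ge\mathbb P(\mathcal A)\ge\mathbb P'(\mathcal A)^2e^{-\kappa_Y^2}\ge e^{-C\Phi_\alpha(L)}.\tag{6.10}$$

This proves the theorem. ∎

*Proof of Corollary 2.3.* We have $\pi^0_1(\varphi)=0$. For small $\epsilon$, we also have $\pi_1^{\epsilon,x}(\varphi)\ge3/4$ on $\mathcal A$.

(i) One inequality is Eq. 6.10. For the other, apply Eq. 2.2 to $\varphi/|\varphi|_{4,\infty}$ with $u=L/2$.

(ii) The upper bound is Eq. 2.3. By Eq. 6.10,
$$\epsilon^{-1}\|\Delta^\epsilon(\varphi)\|_{L^p(\mathbb Q)}\ge\tfrac34\exp\big(L-C\Phi_\alpha(L)/p\big).$$
Choose $L=c\max\{p^{1/3},\alpha^2p\}$, with $c$ so small that $C\Phi_\alpha(L)/p\le L/2$. For large $p$, the corresponding $\epsilon$ is below $\epsilon_0$. This gives the lower bound.

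(iii) By (i), the averaged filter has failure probability at most $e^{-c\Phi_\alpha(L)}$ for every $\epsilon'\le\epsilon$.

For the converse, regard the filters as Borel functionals on $C[0,1]$ with Wiener measure $\mathbb W$. The law $\mathbb Q_{\epsilon'}$ of $Y^{\epsilon'}$ has density $\rho^{\epsilon'}_1(1)$. By Eq. 3.3 and the Cauchy–Schwarz inequality,

$$\mathbb W(E)^2\le C\,\mathbb Q_{\epsilon'}(E)\qquad\text{for all Borel sets }E\text{ and all }\epsilon'.\tag{6.11}$$

For an integer $j\ge2$, let $\mathcal B=\{\pi_1^{\epsilon^j,x}(\varphi)\ge1/4\}$. Since $\Phi_\alpha(jL)\ge j^2\Phi_\alpha(L)$, part (i) and Eq. 6.11 give
$$\mathbb W(\mathcal B)\le Ce^{-cj^2\Phi_\alpha(L)}.$$
By Eq. 6.10 we can fix $j$, independently of $\epsilon$ and $\alpha$, so that $\mathbb W(\mathcal B)\le\mathbb W(\mathcal A)/2$.

On $\mathcal A\setminus\mathcal B$, the optimal estimates for the scales $\epsilon$ and $\epsilon^j$ differ by at least $1/2$. At each path in this set, any $\hat\pi$ misses one of them by at least $1/4$. For one of the two scales, the set where $\hat\pi$ misses therefore has Wiener measure at least $\mathbb W(\mathcal A)/4$. By Eqs. 6.10 and 6.11, its probability under the corresponding observation law is at least $e^{-C\Phi_\alpha(L)}$. ∎

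## References

[BB86] A. Bensoussan and G. L. Blankenship. Nonlinear filtering with homogenization. *Stochastics* 17 (1986).

[BH14] T. Berry and J. Harlim. Linear theory for filtering nonlinear multiscale systems with model error. *Proc. R. Soc. A* 470 (2014). arXiv:1311.1831.

[BNP20] R. Beeson, N. S. Namachchivaya and N. Perkowski. Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise. arXiv:2011.12801 (2020).

[BNP22] R. Beeson, N. S. Namachchivaya and N. Perkowski. Approximation of the filter equation for multiple timescale, correlated, nonlinear systems. *SIAM J. Math. Anal.* 54 (2022), 3054–3090.

[CLL15] D. Crisan, C. Litterer and T. Lyons. Kusuoka–Stroock gradient bounds for the solution of the filtering equation. *J. Funct. Anal.* 268 (2015). arXiv:1311.0480.

[Ham93] R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1 (1993).

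[Ich04] N. Ichihara. Homogenization problem for stochastic partial differential equations of Zakai type. *Stoch. Stoch. Rep.* 76 (2004).

[Imk+13] P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong. Dimensional reduction in nonlinear filtering: a homogenization approach. *Ann. Appl. Probab.* 23 (2013), 2290–2326.

[KLS97] M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski. Nonlinear filtering problem with contamination. *Ann. Appl. Probab.* 7 (1997).

[Kus90] H. J. Kushner. *Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems.* Birkhäuser, 1990.

[OR73] O. A. Oleinik and E. V. Radkevich. *Second Order Equations with Nonnegative Characteristic Form.* Plenum, 1973.

[Par79] E. Pardoux. Stochastic partial differential equations and filtering of diffusion processes. *Stochastics* 3 (1979).

[PS14] A. Papanicolaou and K. Spiliopoulos. Filtering the maximum likelihood for multiscale problems. *Multiscale Model. Simul.* 12 (2014). arXiv:1305.1918.

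[PV03] E. Pardoux and A. Yu. Veretennikov. On Poisson equation and diffusion approximation 2. *Ann. Probab.* 31 (2003).

[Qia19] H. Qiao. Convergence of nonlinear filterings for multiscale systems with correlated Lévy noises. arXiv:1910.09265 (2019).

[Roz90] B. L. Rozovskii. *Stochastic Evolution Systems.* Kluwer, 1990.

[ZZ26] Q. Zhang and Y. Zhou. Dimension reduction in nonlinear filtering of multiscale stochastic volatility from block realized measures. arXiv:2611.36265 (2026).
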